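# Learning-Augmented Clustering for Every Objective with Small Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace clustering and mixed linear regression have no polynomial-time approximation of any factor unless P = NP. Predicted labels are known to help with $k$-means, and we show that they also remove this much stronger barrier. Suppose a predictor reports the labels of a hidden clustering with independent errors. We compute one partition of all but a few points whose $i$-th part costs at most $C$ times as much as the hidden $i$-th cluster, for every $i$ and every loss in a given family simultaneously. We assume neither separation nor balance, and the number of unlabeled points grows only polylogarithmically with the number of points. We determine the optimal $C$ for every polyhedral noise model. It is $1+\alpha$, for any $\alpha>0$, under a known confusion matrix of full row rank, even if almost all labels are wrong. Under adversarial failures of rate $\lambda<1/k$ the threshold is $(1-\lambda)/(1-k\lambda)$. We also determine the loss families that allow such a guarantee: they are exactly those whose one-cluster problem has small coresets. For quadratic and Bregman losses, the running time is nearly linear in the number of points.

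## 1 Introduction

Many clustering problems have the following form. We are given a multiset $P$ of $n$ points and a family $\mathcal F$ of nonnegative loss functions, one for each model that may be fitted to a cluster. Writing $f(A)=\sum_{x\in A}f(x)$, we seek a partition that minimizes
$$\operatorname{cost}(P_1,\dots,P_k)=\sum_{i=1}^k\min_{f\in\mathcal F}f(P_i).$$
Squared distances to points give $k$-means. Squared distances to $j$-dimensional flats give projective, or subspace, clustering. Squared residuals of linear functions give mixed linear regression.

The last two problems are far harder than the first. For both, it is NP-hard to decide whether the optimum is zero [MT82, YCS14], so no finite approximation ratio can be expected.

Ergun, Feng, Silwal, Woodruff and Zhou [EFSWZ22] proposed circumventing the hardness of $k$-means with a predictor that supplies an unreliable label for each point. They suggested that the approach might reach other clustering problems. We ask how far it reaches: for which losses, and for which kinds of noise, can predicted labels stand in for the true ones?

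**Formal problem definition.** There is a hidden *reference partition* $P_1,\dots,P_k$ with $k\ge2$. It may be an optimal clustering, but it need not be. The predictor $\Pi$ outputs symbols from a finite alphabet $\Sigma$.

A *noise model* is a list of known rational polytopes $\mathcal D_1,\dots,\mathcal D_k$ of distributions on $\Sigma$. The outputs $\Pi(x)$ are independent, and for $x\in P_i$ the law $q_x$ of $\Pi(x)$ is an arbitrary unknown member of $\mathcal D_i$. Each output is drawn once, so repeating a query gives nothing new. A known confusion matrix is the case in which every $\mathcal D_i$ is a single point. Adversarial failures, with replacement labels fixed in advance, are the case $\mathcal D_i=\{q:q(i)\ge1-\lambda\}$.

A *$C$-cleaning* is a partition $\hat P_1,\dots,\hat P_k,O$ of $P$ such that
$$f(\hat P_i)\le C\,f(P_i)\qquad\text{for all }i\in[k]\text{ and all }f\in\mathcal F.$$
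The points of $O$ are *outliers*. Fitting one model to each $\hat P_i$ clusters $P\setminus O$ at cost at most $C$ times that of the reference.

### 1.1 Motivation for Our Work

**A small error rate is not enough.** The main model of [EFSWZ22] assumes only that each label has precision and recall close to $1$. This cannot help with subspace clustering. Covering vectors in $\mathbb R^3$ by $k$ two-dimensional linear subspaces is NP-hard [MT82]. After every vector is repeated many times, it stays hard with $n^{0.99}$ outliers allowed. Adding correctly labeled copies of the origin to each cluster then makes the error rate an arbitrarily small constant while revealing nothing. We therefore study independent errors, which [EFSWZ22] also consider.

**Removing the bias is not enough.** Inverting a confusion matrix gives an unbiased estimate of $f(P_i)$. Its variance, however, depends on the values of $f$ on *all* clusters. The losses that matter are tiny on $P_i$ and may be enormous elsewhere, so the estimate has no relative accuracy.

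**The labels cannot be recovered.** Under uniform noise of constant rate, $o(\sqrt n)$ points of $P_1$ can hide undetectably among $n$ identical points of $P_2$. This is why cleaning is one-sided. It allows such points to join $\hat P_2$, where they do little harm.

### 1.2 Our Results

Let $\mathcal D=\operatorname{conv}(\mathcal D_1\cup\dots\cup\mathcal D_k)$. For $q\in\mathcal D$ define
$$L_i(q)=\min\Big\{t_i:\ q=\sum_j t_jq_j,\ \ t_j\ge0,\ \ q_j\in\mathcal D_j\Big\},\qquad c^*=\min_{q\in\mathcal D}\sum_{i=1}^kL_i(q).$$
If a large group of points shows the label frequencies $q$, then $L_i(q)$ is the fraction of the group that must belong to cluster $i$.

Our main result is that **$1/c^*$ is the optimal cleaning ratio**. Theorem 2.1 achieves $(1+\alpha)/c^*$. Theorem 4.1 shows that every ratio below $1/c^*$ is impossible, even with unlimited time and $o(n)$ outliers. The table gives examples. The last column is a conditioning parameter, defined in Section 2, whose inverse enters our bounds polynomially.

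| Predictor | $1/c^*$ | $\sigma$ |
|---|---|---|
| Uniformly random label with known probability $\lambda<1$ | $1$ | $1-\lambda$ |
| Failure symbol with known probability $\lambda<1$ | $1$ | $1-\lambda$ |
| Known confusion matrix, independent rows | $1$ | least singular value |
| Known confusion matrix, dependent rows | $\infty$ | – |
| Adversarial label with probability $\lambda<1/k$ | $\frac{1-\lambda}{1-k\lambda}$ | $1$ |
| Adversarial label with probability $\lambda\ge1/k$ | $\infty$ | – |

When $c^*=1$, we obtain fully polynomial approximation schemes for projective clustering and mixed linear regression, with a number of outliers that is polylogarithmic in $n$ (Corollary 3.2). For projective clustering this number does not depend on the dimension. For a known confusion matrix, no outliers are needed if leverage scores are small (Corollary 3.3).

Finally, Theorem 4.2 identifies the losses for which all this is possible. Cleaning with few outliers is equivalent to the existence of small coresets for a *single* cluster.

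The optimality of $1/c^*$ concerns the simultaneous guarantee, and one fixed objective may admit a better ratio. Our polynomials are large, and we make no practical claim for the algorithm.

### 1.3 Related Work

**Learning-augmented clustering.** The guarantees of [EFSWZ22] have been sharpened and extended to $k$-median, general metrics and min-sum clustering [NCN23, HFH+25, FS25, KLR+25, CSMD26]. Their ratios degrade with the label error rate. For independent errors, [EFSWZ22] obtain a ratio of $1+O(\alpha)$ for $k$-means when all clusters have at least $n/(\zeta k)$ points. They need $\lambda=O(\alpha/\zeta)$ for random replacements and $\lambda=O(\alpha/(k\zeta))$ for adversarial ones.

The closest earlier result is that of Gamlath, Lattanzi, Norouzi-Fard and Svensson [GLNS22], who obtain a ratio of $1+o(1)$ for $k$-means under heavy random label noise. All these works treat one distance-based objective at a time. We know of no earlier relative-error guarantee from noisy labels for projective clustering or mixed regression on arbitrary inputs.

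**Learning with noisy labels.** Estimating averages through a known noise channel is classical [Kea98, NDRT13]. Our inner loop follows the boosting argument behind regularity lemmas and multicalibration [TTV09, HKRR18]. One output that serves many losses is the theme of omnipredictors [GKR+22]. Those guarantees are additive. We need relative error for every cluster, including clusters of cost zero. We reuse labels through randomized response, following the idea that privacy prevents adaptive overfitting [DFH+15].

**Coresets.** Sensitivity and sensitivity sampling come from [LS10, FL11]. Our flattening lemma adapts the coherence-reducing reweighting of Cohen, Lee, Musco, Musco, Peng and Sidford [CLM+15] from leverage scores to general losses.

## 2 Learning-Augmented Clustering Algorithm

**Preliminaries.** For weights $w\ge0$ put $f(w)=\sum_xw(x)f(x)$. The *sensitivity* of $x$ under $w$ is the least $s\ge0$ such that $w(x)f(x)\le s f(w)$ for all $f\in\mathcal F$. We call $w$ *$\theta$-flat* if all sensitivities are at most $\theta$.

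For weights $b$ on a multiset $Y$, let $\mathcal G(b)$ consist of those functions $x\mapsto t\,b(x)f(x)$, with $t\ge0$ and $f\in\mathcal F$, that take values in $[0,1]$. Two bounds measure the complexity of $\mathcal F$. Both refer to all weighted multisets of at most $n$ points.

- $S\ge1$ bounds the sum of the sensitivities.
- $N(\eta)$ is a size such that $\mathbb E\sup_{g\in\mathcal G(b)}\big|\sum_{x\in Y}\varepsilon_xg(x)\big|\le\eta|Y|$ whenever $|Y|\ge N(\eta)$. Here the $\varepsilon_x$ are independent uniform signs.

A *test for cluster $i$ at scale $\sigma\in(0,1]$* is a vector $\psi\in[-1/\sigma,1/\sigma]^\Sigma$ with $\langle\psi,q\rangle\le1$ on $\mathcal D_i$ and $\langle\psi,q\rangle\le0$ on every other $\mathcal D_j$. Thus
$$\langle\psi,q_x\rangle\le\mathbf 1[x\in P_i].\tag{1}$$
The noise model has *confidence $c$ at scale $\sigma$* if for each $q\in\mathcal D$ there are such tests $\psi_1,\dots,\psi_k$ with $\sum_i\langle\psi_i,q\rangle\ge c$. Every noise model has confidence $c^*$ at some scale (Appendix A.4).

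### 2.1 Our Algorithm

The core routine, HALVE, labels at least half of a block of points. It keeps a guess $\tilde q_x$ for each law $q_x$. The guesses imply a claimed membership $p_i(x)$ of each point in each cluster. The routine then looks for a loss under which the observed labels fail to support these claims.

Such a discrepancy could be concentrated on a few influential points, where noise would hide it. We therefore first *flatten* each $p_i$ by reducing a limited number of its entries. After flattening, every relative discrepancy is spread over many points. It can then be detected, and it gives a direction that improves the guesses.

When no discrepancy remains, we label the points that flattening left unchanged and pass the others to the next level. We run a second check on the unchanged points alone. This keeps the influential points from being charged in full at every level.

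The predictor is accessed only through probes. A *probe* of $x$ with a test $\psi$ uses fresh randomness to return $Z\in\{\pm1/(\nu\sigma)\}$ with $\mathbb E[Z\mid\Pi]=\psi(\Pi(x))$. A probe reveals so little that the same label can be used many times.

The parameters are
$$T=\lceil\log_2n\rceil,\quad \delta=\frac{\alpha c}{4k},\quad \xi=\frac{\alpha}{16T},\quad \kappa=8kS^2,\quad \eta=\frac{\xi\delta}{\kappa},\quad G=\frac{|\Sigma|}{\sigma^2},\quad J=\Big\lceil\frac{2G}{\eta^2}\Big\rceil+1,$$
$$R=4kJT,\quad \nu=\frac{\eta\sigma}{12R},\quad \eta_0=\frac{\eta\nu\sigma}{8},\quad m_0=\max\Big\{N(\eta_0),\Big\lceil\frac{\ln(2n^2R)}{\eta_0^2}\Big\rceil\Big\}.$$

> **Algorithm 1: Learning-augmented cleaning**
>
> 1. While at least $m_0$ points are unlabeled, split them into blocks with sizes in $[m_0,2m_0)$ and run HALVE on each block.
> 2. Return the label classes $\hat P_1,\dots,\hat P_k$ and the set $O$ of unlabeled points.

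> **Algorithm 2: HALVE**, on a block $Y$ of $m$ points
>
> Set every $\tilde q_x$ to a vertex of $\mathcal D$. Repeat the following steps, and abort after $J$ passes.
>
> 1. For each $x$ and $i$, choose a test $\psi_{x,i}$ for cluster $i$ that maximizes $\langle\psi_{x,i},\tilde q_x\rangle$. Round this value down to a multiple of $\delta$ to get $p_i(x)$.
> 2. Use Lemma A.1 to turn each $p_i$ into a $(\kappa/m)$-flat vector $w_i\le p_i$. Put $Y'=\{x:w_i(x)=p_i(x)\text{ for all }i\}$.
> 3. For each $i$ and each $a\in\{w_i,\ w_i\mathbf 1_{Y'}\}$, probe every $x\in Y$ with $\psi_{x,i}$ to get $Z_x$. With $b=a/p_i$, where $0/0=0$, define $\operatorname{est}_a(f)=\sum_xb(x)f(x)Z_x$.
> 4. If $\operatorname{est}_a(f)<f(a)-2\xi f(w_i)$ for some $i$, $a$ and $f\in\mathcal F$, put
> $$g(x)=\frac{\delta m\,b(x)f(x)}{\kappa f(w_i)}.\tag{2}$$
> Replace each $\tilde q_x$ by the Euclidean projection of $\tilde q_x-(\eta/G)\,g(x)\psi_{x,i}$ onto $\mathcal D$.
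> 5. Otherwise, label each $x\in Y'$ independently, choosing $i$ with probability proportional to $p_i(x)$, and return.

**Theorem 2.1.** *Let the noise model have confidence $c>0$ at scale $\sigma$, and let $\alpha\in(0,1]$. For every reference partition, with probability at least $1-1/n$, the output of Algorithm 1 satisfies*
$$f(\hat P_i)\le\frac{f(P_i\setminus O)+\alpha f(P_i)}{c}\qquad\text{for all }i\in[k],\ f\in\mathcal F.$$
*In particular, it is a $(1+\alpha)/c$-cleaning. Moreover, $|O|<m_0\le K+N(1/K)$ for some $K=\operatorname{poly}(k,|\Sigma|,S,1/\alpha,1/c,1/\sigma,\log n)$.*

**Exact versus approximate knowledge of the noise.** Suppose the rows of a full-rank confusion matrix are known only to $\ell_1$-error $\rho\le1$. Subtracting $\rho/\sigma$ from every entry of the tests gives confidence $1-2k\rho/\sigma$ at scale $\sigma/2$. Inverse-polynomial accuracy therefore suffices. For a given objective, an unknown uniform noise rate $\lambda\le1-\sigma$ can be handled by trying a grid of values and keeping the cheapest result.

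## 3 Nearly Linear Runtime and Applications

We now implement the algorithm. From here on, $\operatorname{poly}^*(\cdot)$ hides a polynomial in $k,|\Sigma|,1/\alpha,1/c,1/\sigma$ and $\log n$. Running times are also polynomial in the bit length of the numbers and in the description length of the noise model. Outlier bounds do not depend on these lengths.

**Theorem 3.1.**

1. *Suppose $\mathcal F$ lies in the span of $D$ given functions. Then the guarantee of Theorem 2.1 is achieved with $\operatorname{poly}^*(D)$ outliers in time $n\cdot\operatorname{poly}^*(D)$.*
2. *Suppose $\mathcal F$ is an explicit list. Then it is achieved with $\operatorname{poly}^*(S,\log|\mathcal F|)$ outliers in time $n\cdot\operatorname{poly}^*(S,|\mathcal F|)$.*

Part 1 covers any Bregman divergence, with $D=d+2$. It also covers the family of *all* nonnegative quadratic polynomials, with $D=\binom{d+2}2$. A single output then serves $k$-means, flats of every dimension, and the regression of any coordinate on the others. The guarantee holds cluster by cluster, so it also controls the largest cluster cost. Taking $f=1$ controls the cluster sizes.

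**Corollary 3.2.** *For projective clustering with $j$-dimensional flats in $\mathbb R^d$, one can compute in polynomial time, with probability at least $1-1/n$, a set of $k$ flats whose cost on all but $\operatorname{poly}^*(j)$ points is at most $\frac{1+\alpha}{c}\operatorname{cost}(P_1,\dots,P_k)$. The same holds for mixed linear regression with $\operatorname{poly}^*(d)$ outliers.*

To remove the outliers, let $f_i^*$ be an optimal loss for $P_i$. For $\mu\ge1$, call the reference *$\mu$-incoherent* if every loss $f$ of the objective and every $x\in P_i$ satisfy
$$\sqrt{f(x)}\le\sqrt{f_i^*(x)}+\sqrt{\mu f(P_i)/n}.\tag{3}$$
For $k$-means, (3) holds when all clusters have at least $n/\mu$ points. For regression and flats, it holds when the leverage scores within each cluster are at most $\mu/n$ (Appendix B).

**Corollary 3.3.** *Suppose the confusion matrix is known and has independent rows. In each of the following cases one can compute in polynomial time, with probability at least $1-1/n$, a clustering of all of $P$ with cost at most $(1+\alpha)\operatorname{cost}(P_1,\dots,P_k)$.*

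1. *The objective is $k$-means, and every reference cluster has at least $\operatorname{poly}^*(d)$ points.*
2. *The objective is projective clustering or mixed linear regression, the reference is $\mu$-incoherent, and $n\ge\operatorname{poly}^*(d,\mu)$.*

## 4 Optimality

The ratio in Theorem 2.1 cannot be improved for any noise model.

**Theorem 4.1.** *Fix a noise model and a finite $C<1/c^*$. Let $\mathcal F$ be the squared distances to hyperplanes in $\mathbb R^{2k}$. There is $\gamma>0$ such that, for arbitrarily large $n$, no procedure outputs a $C$-cleaning with at most $\gamma n$ outliers with probability at least $1/2$ on every instance.*

The assumptions on $\mathcal F$ are also necessary. In a *weighted* instance, a point of weight $w(x)$ has loss $w(x)f(x)$ and receives one predicted label. The bounds $S$ and $N$ already cover all weightings, so Theorem 2.1 applies to such instances. An *$\alpha$-coreset* of $w$ is a weight vector $u\ge0$ on the support of $w$ with $|f(u)-f(w)|\le\alpha f(w)$ for all $f\in\mathcal F$. Its size is the size of its support.

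**Theorem 4.2.** *Let $(\mathcal F_d)$ be a sequence of loss families, and call a quantity small if it is at most $\operatorname{poly}(d,1/\alpha,\log n)$. The following statements about weighted instances with at most $n$ points are equivalent.*

1. *$S$ and $N(\alpha)$ can be taken small.*
2. *Every instance has an $\alpha$-coreset of small size.*
3. *For $k=2$ and uniform noise of rate $1/2$, some procedure outputs a $(1+\alpha)$-cleaning with a small number of outliers, with probability at least $2/3$.*

Together with Theorem 2.1, this shows that cleaning in one simple noise model implies optimal cleaning in all of them. The equivalence itself is information-theoretic.

## Appendix A. Proofs of the Main Theorems

### A.1 Proof of Theorem 2.1

We use two auxiliary lemmas, proved in Section A.2.

**Lemma A.1 (Flattening).** *For all weights $p\ge0$ and all $\theta>0$, there is a $\theta$-flat vector $w$ with $0\le w\le p$ that differs from $p$ in at most $4S^2/\theta$ entries.*

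With $\theta=\kappa/m$, flattening changes at most $m/(2k)$ entries of each $p_i$. Hence $|Y'|\ge m/2$. Algorithm 1 therefore has at most $T$ levels, and its blocks have total size at most $2n$.

**Lemma A.2 (Accuracy).** *With probability at least $1-1/n$, the following hold throughout the run.*

- *Each batch of probes in step 3 satisfies $\big|\sum_xg(x)(Z_x-\langle\psi_{x,i},q_x\rangle)\big|\le\eta m$ for all $g\in\mathcal G(b)$.*
- *In step 5, let $\hat Y_i$ be the set of points labeled $i$, and let $b$ be the indicator of $\{x\in Y':p_i(x)>0\}$. Then $|g(\hat Y_i)-\mathbb E\,g(\hat Y_i)|\le\eta m$ for all $g\in\mathcal G(b)$, where the expectation is over that step.*

The next lemma is the main step.

**Lemma A.3.** *On the event of Lemma A.2, HALVE does not abort, and for all $i$ and $f$,*
$$f(\hat Y_i)\le\frac{f(P_i\cap Y')+8\xi f(P_i\cap Y)}{c-k\delta}.$$

*Proof.* The zero vector is a test, so $p_i\ge0$. Fix a pass, an index $i$, and one of the two vectors $a$. Define
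$$\operatorname{cert}_a(f)=\sum_xb(x)f(x)\langle\psi_{x,i},q_x\rangle.$$
Since $0\le b\le1$, inequality (1) gives
$$\operatorname{cert}_a(f)\le f(P_i\cap\operatorname{supp}a).\tag{4}$$
The nonzero entries of $p_i$ are at least $\delta$, and $w_i$ is flat. Therefore
$$b(x)f(x)\le\frac{w_i(x)f(x)}{\delta}\le\frac{\kappa f(w_i)}{\delta m}.$$
If $f(w_i)>0$, the function (2) thus lies in $\mathcal G(b)$. Lemma A.2 and the identity $\eta\kappa/\delta=\xi$ give
$$|\operatorname{est}_a(f)-\operatorname{cert}_a(f)|\le\xi f(w_i).\tag{5}$$
If $f(w_i)=0$, then $\operatorname{est}_a(f)$, $\operatorname{cert}_a(f)$ and $f(a)$ all vanish. In that case (5) still holds, and $f$ cannot trigger step 4.

*Termination.* Suppose step 4 makes an update. By (5), $f(a)-\operatorname{cert}_a(f)>\xi f(w_i)$. Also,
$$f(a)=\sum_xb(x)f(x)p_i(x)\le\sum_xb(x)f(x)\langle\psi_{x,i},\tilde q_x\rangle.$$
Together these give
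$$\sum_xg(x)\langle\psi_{x,i},\tilde q_x-q_x\rangle>\eta m.$$
Let $\Phi=\sum_x\|\tilde q_x-q_x\|_2^2$. Projection onto $\mathcal D$ does not increase the distance to $q_x\in\mathcal D$, and $\|g(x)\psi_{x,i}\|_2^2\le G$. So the update lowers $\Phi$ by at least
$$2(\eta/G)\eta m-(\eta/G)^2Gm=\eta^2m/G.$$
Initially $\Phi\le2m$. Hence there are fewer than $J$ updates.

*The last pass.* No check is violated, so (5) gives $f(a)\le\operatorname{cert}_a(f)+3\xi f(w_i)$ for both choices of $a$. Applying (4) to each, and using $3\xi\le1/2$, we obtain
$$f(w_i)\le2f(P_i\cap Y),\qquad f(p_i\mathbf 1_{Y'})\le f(P_i\cap Y')+3\xi f(w_i).\tag{6}$$
By the definition of confidence, $\sum_jp_j(x)\ge c-k\delta$. Therefore $\mathbb E f(\hat Y_i)\le f(p_i\mathbf 1_{Y'})/(c-k\delta)$.

The indicator in the second part of Lemma A.2 is the vector $b$ associated with $a=w_i\mathbf 1_{Y'}$. The scaling (2) thus gives
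$$|f(\hat Y_i)-\mathbb Ef(\hat Y_i)|\le\xi f(w_i).\tag{7}$$
Combining (6) and (7), and using $c\le1$, proves the lemma. ∎

*Proof of Theorem 2.1.* Sum Lemma A.3 over all blocks. The sets $Y'$ partition $P\setminus O$, and each point lies in at most $T$ blocks. Hence
$$f(\hat P_i)\le\frac{f(P_i\setminus O)+(\alpha/2)f(P_i)}{c(1-\alpha/4)}\le\frac{f(P_i\setminus O)+\alpha f(P_i)}{c},$$
where we used $1/(1-\alpha/4)\le1+\alpha/3$. The bound on $|O|$ follows from the stopping rule and the choice of parameters. ∎

### A.2 Proof of Auxiliary Lemmas

*Proof of Lemma A.1.* Start with $w=p$ and $M=\emptyset$, and let $W$ always denote the support of $w$. While some $x$ has sensitivity above $\theta$, halve $w(x)$ and add $x$ to $M$. After each halving, check whether there is a finite $\Lambda$ with
$$f(M)\le\Lambda f(W\setminus M)\qquad\text{for all }f\in\mathcal F.\tag{8}$$
If there is none, *restart*: set $w$ to zero on $M$, and empty $M$.

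Halving $w(x)$ lowers the sensitivity of $x$ by a factor of at most two, and it lowers no other sensitivity. So every point of $M$ has sensitivity above $\theta/2$, and $|M|\le2S/\theta$ at all times.

Suppose there are $r$ restarts. At restart $h$, choose $x_h\in M$ for which no finite multiple of $f(W\setminus M)$ bounds $f(x_h)$ for all $f$. The points $x_\ell$ with $\ell>h$ lie in this set $W\setminus M$.

Fix $\gamma>0$. For $h=r,r-1,\dots,1$, make two choices. First choose $u_h>0$ so small that $u_hf_\ell(x_h)\le\gamma u_\ell f_\ell(x_\ell)$ for all $\ell>h$. Then choose $f_h$ with
$$\sum_{\ell>h}u_\ell f_h(x_\ell)<\gamma u_hf_h(x_h).$$
Under the weights $u$, each $x_h$ has sensitivity at least $1/(1+r\gamma)$. Letting $\gamma\to0$ gives $r\le S$. So at most $(S+1)\cdot2S/\theta\le4S^2/\theta$ entries ever change.

It remains to prove termination. Let $p_{\min}$ be the least positive entry of $p$. While (8) holds, each $x\in M$ has a loss $f$ with
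$$w(x)f(x)>\frac{\theta f(w)}2\ge\frac{\theta p_{\min}f(x)}{2\Lambda}.$$
Thus $w(x)>\theta p_{\min}/(2\Lambda)$. There are finitely many pairs $(W,M)$, so the number of halvings is finite. ∎

*Proof of Lemma A.2.* Let $V_x\in[-1,1]$, $x\in Y$, be independent, and fix $b$. Symmetrization and the contraction principle bound the expectation of
$$\sup_{g\in\mathcal G(b)}\Big|\sum_xg(x)(V_x-\mathbb EV_x)\Big|\tag{9}$$
by $2\eta_0m$, because $m\ge N(\eta_0)$. Changing one variable changes (9) by at most $2$. By McDiarmid's inequality, (9) exceeds $4\eta_0m$ with probability at most $e^{-2\eta_0^2m}\le1/(2n^2R)$. Since $4\eta_0\le\eta$, this handles step 5.

For step 3, condition on all earlier probe outcomes and labeling decisions. This history determines $Y$, $b$ and the tests.

As a function of the predictor's outputs, the likelihood of the history is proportional to a product with one factor for each probe. The factor for a probe of $x$ is $1\pm\nu\sigma\psi(\Pi(x))$. It depends only on $\Pi(x)$ and lies in $[1-\nu,1+\nu]$. The outputs $\Pi(x)$ therefore remain independent under the conditioning.

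Each point is probed at most $R$ times. So the conditional probability of each value of $\Pi(x)$ is within a factor $\big(\frac{1+\nu}{1-\nu}\big)^R\le e^{3\nu R}\le1+6\nu R$ of its probability under $q_x$. The new probes are thus conditionally independent, and their conditional means satisfy
$$|\mathbb EZ_x-\langle\psi_{x,i},q_x\rangle|\le6\nu R/\sigma=\eta/2.$$
Applying the bound on (9) with $V_x=\nu\sigma Z_x$ bounds the remaining deviation by $4\eta_0m/(\nu\sigma)=\eta m/2$.

There are at most $n$ blocks and at most $2R$ events per block. A union bound completes the proof. ∎

### A.3 Proof of Theorem 3.1

For part 1, replace $\mathcal F$ on each block by all functions in the given span that are nonnegative on that block. This is a polyhedral cone containing $\mathcal F$. After any weighting, it lies in a subspace $V\subseteq\mathbb R^m$ of dimension at most $D$.

Take an Auerbach basis $(e_t)$ of $(V,\ell_1)$. Its vectors have norm one, and the coefficients of any $v\in V$ are at most $\|v\|_1$ in absolute value. Hence $|v(x)|\le\|v\|_1\sum_t|e_t(x)|$, and summing over $x$ gives $S\le D$.

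Next, every $g\in\mathcal G(b)$ has $\|g\|_2\le\sqrt m$. The projection of a random sign vector onto $V$ has expected squared norm at most $D$. We may therefore take $N(\eta)=\lceil D/\eta^2\rceil$. For part 2, the maximal inequality for finitely many sign sums gives $N(\eta)=O(\log(2|\mathcal F|)/\eta^2)$.

There are at most $2n/m_0$ blocks, so it suffices to implement HALVE in polynomial time. Step 1 is linear programming, and we choose vertex solutions. The sensitivity check, condition (8) and step 4 are linear programs over the cone in part 1, and scans of the list in part 2.

When finite, $\Lambda$ in (8) can be taken to be the largest ratio over the generators of the cone, so it has polynomial bit length. The last paragraph of the proof of Lemma A.1 then bounds the number of halvings by a polynomial. Projection onto $\mathcal D$ is a convex quadratic program.

Finally, the $p_i(x)$ are multiples of $\delta$ and the tests are vertices of fixed polytopes. So the update vectors have polynomial bit length regardless of $\tilde q$. Projection onto a rational polytope is piecewise affine with coefficients of polynomial bit length. Each pass therefore adds only polynomially many bits to $\tilde q_x$. ∎

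### A.4 Instantiations of the Predictor

Write $q$ as a nonnegative combination of vertices of the $\mathcal D_j$. Then $L_i(q)$ is the value of a linear program. Its dual maximizes $\langle\psi,q\rangle$ subject to $\langle\psi,\cdot\rangle\le\mathbf 1[j=i]$ on each $\mathcal D_j$. A finite set of dual solutions contains an optimum for every $q\in\mathcal D$. So the model has confidence $c^*$ at some scale.

**Known confusion matrices.** If the rows are independent, every $q\in\mathcal D$ has a unique representation, and $c^*=1$. The columns of the pseudoinverse are tests that satisfy (1) with equality. For uniform noise one can use $\psi_i=(e_i-\frac\lambda k\mathbf 1)/(1-\lambda)$. For failure symbols one can use $\psi_i=e_i/(1-\lambda)$.

If the rows are dependent, the coefficients of a dependency sum to zero. Its positive and negative parts give one $q$ with two representations on disjoint sets of rows. Then $L_i(q)=0$ for all $i$, so $c^*=0$.

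**Adversarial failures.** Let $\lambda\le1/k$. The tests $\psi_i=(e_i-\lambda\mathbf 1)/(1-\lambda)$ have scale $1$ and show that $c^*\ge(1-k\lambda)/(1-\lambda)$.

For the converse, fix $i$ and let every failure produce label $i$. Give cluster $i$ mass $(1/k-\lambda)/(1-\lambda)$, and give each other cluster mass $1/(k(1-\lambda))$. The resulting $q$ is uniform, so $L_i(q)\le(1/k-\lambda)/(1-\lambda)$. Summing over $i$ proves equality. Enlarging the polytopes cannot increase $c^*$, so $c^*=0$ for all $\lambda\ge1/k$.

## Appendix B. Projective Clustering, Regression and $k$-means

As is customary, we ignore rounding errors in singular value decompositions.

*Proof of Corollary 3.2.* For regression, apply Theorem 3.1 to quadratic polynomials and solve least squares on each $\hat P_i$.

For flats, we first apply the dimension reduction of [FSS13, CEM+15]. Let $A$ be the data matrix, with singular values $s_1\ge s_2\ge\cdots$. Put $r=k(j+1)$ and $h=\lceil r/\alpha\rceil$. Write $A=A'+E$, where $A'$ is the best rank-$h$ approximation.

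The reference cost equals $\|A-QA\|_F^2$ for a block-diagonal orthogonal projection $Q$ of rank at most $r$. The block of each cluster projects onto the all-ones vector and the top $j$ left singular vectors of the centered cluster. We have
$$\|QE\|_F^2\le\sum_{t=h+1}^{h+r}s_t^2\le\frac rh\sum_{t>r}s_t^2\le\alpha\|A-QA\|_F^2.$$
The rows of $A'$ and $E$ lie in orthogonal subspaces, so
$$\|A'-QA'\|_F^2+\|E\|_F^2=\|A-QA\|_F^2+\|QE\|_F^2\le(1+\alpha)\|A-QA\|_F^2.$$
On the rows of $A'$, the reference partition costs at most $\|A'-QA'\|_F^2$. Clean these rows using $D=\binom{h+2}2$, and fit flats inside the $h$-dimensional space. Returning to the original points adds at most $\|E\|_F^2$. The ratio is at most $(1+\alpha)^2/c$, and rescaling $\alpha$ finishes the proof. ∎

**Leverage scores imply incoherence.** For regression, let $A_i$ be the covariate matrix of $P_i$, and let $\beta^*$ be its least-squares solution. A row $a$ of leverage $\ell$ satisfies $\langle a,\beta-\beta^*\rangle^2\le\ell\|A_i(\beta-\beta^*)\|^2\le\ell f_\beta(P_i)$. This gives (3).

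For flats, let $x^*$ be the projection of $x$ onto the optimal flat of its cluster. Let $\ell$ be the leverage of $(1,x^*)$ among the corresponding vectors of that cluster. Each loss is a sum of squares of affine functions, so $f(x^*)\le\ell\sum_{y\in P_i}f(y^*)\le\ell f(P_i)$. The last step holds because the projected points have the same mean and a smaller covariance. The triangle inequality gives (3).

*Proof of Corollary 3.3, part 1.* Assume $|P_i|\ge2m_0/\alpha^2$ for all $i$. Let $U$ be the set of centroids of the nonempty $\hat P_i$, and let $u_i$ be the centroid of $P_i$. Let $V$ be the reference cost, and let $V_O$ be the part of it paid by $O$. By Theorem 2.1, the cost of $U$ on $P\setminus O$ is at most $V-V_O+\alpha V$.

Put $\rho_i=\operatorname{dist}(u_i,U)$. Summing $\rho_i^2\le2\|x-u_i\|^2+2\operatorname{dist}(x,U)^2$ over $x\in P_i\setminus O$ and over $i$ gives $\sum_i|P_i\setminus O|\rho_i^2\le6V$. Since $|P_i\cap O|\le\alpha^2|P_i\setminus O|$, the cost of $U$ on $O$ is at most
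$$\big(\sqrt{V_O}+\alpha\sqrt{6V}\big)^2\le V_O+11\alpha V.$$
The total is at most $(1+12\alpha)V$. Rescale $\alpha$. ∎

Part 2 needs a rough inequality in the opposite direction.

**Lemma B.1.** *Suppose the confusion matrix is known and has independent rows, and $1\in\mathcal F$. Algorithm 1 can be modified so that Theorems 2.1 and 3.1 still hold and, on the same event, there are sets $B_i\subseteq P_i$ with $|B_i|\le|O|+\alpha n$ and*
$$f(P_i\setminus B_i)\le2f(\hat P_i)+\alpha f(P_i)\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Always use the tests $\psi_i$ that satisfy (1) with equality. They are maximizers in step 1. For each $i$, add two checks to step 4, each with its own batch of probes:

- whether $\operatorname{est}_a(f)>2f(a)+2\xi f(w_i)$ for some $f$, where $a=w_i\mathbf 1_{Y'}$;
- whether $\sum_{x:\,p_i(x)=0}Z_x>(\delta+2\eta)m$.

The value of $R$ allows for these probes. Lemma A.2 covers the second check with $b$ the indicator of $\{p_i=0\}$ and $f=1$.

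We have $\langle\psi_i,\tilde q_x\rangle\le2p_i(x)$ when $p_i(x)>0$, and $\langle\psi_i,\tilde q_x\rangle<\delta$ otherwise. A violation therefore gives $\sum_xg(x)\langle\psi_i,q_x-\tilde q_x\rangle>\eta m$. Here $g$ is the function (2) for the first check and the indicator of $\{p_i=0\}$ for the second. We update with the opposite sign, and $\Phi$ drops as before.

Consider the last pass. At most $(\delta+3\eta)m$ points of $P_i\cap Y$ have $p_i(x)=0$. Place them in $B_i$. The other points of $P_i\cap Y'$ have total loss $\operatorname{cert}_a(f)\le2f(a)+3\xi f(w_i)$.

Since $\sum_jp_j(x)\le1$, inequality (7) gives $f(a)\le f(\hat Y_i)+\xi f(w_i)$. By (6), the total loss above is at most $2f(\hat Y_i)+10\xi f(P_i\cap Y)$. Sum over blocks, and add $P_i\cap O$ to $B_i$. The bounds $10\xi T\le\alpha$ and $2(\delta+3\eta)\le\alpha$ finish the proof. ∎

*Proof of Corollary 3.3, part 2.* Apply Lemma B.1 to the nonnegative quadratic polynomials, with an accuracy $\alpha'\le1/(10\mu)$. Assume $n\ge m_0/\alpha'$, so that $|O|\le\alpha'n$ and $|B_i|\le2\alpha'n$.

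Let $\hat f_i$ be an optimal loss of the objective for $\hat P_i$. Put $F=\hat f_i(P_i)$ and $F^*=f_i^*(P_i)$. Theorem 2.1 gives
$$\hat f_i(\hat P_i)\le f_i^*(P_i\setminus O)+\alpha'F^*\le2F^*.$$
By (3), $\hat f_i(B_i)\le2F^*+4\alpha'\mu F$. Lemma B.1 now gives $F\le6F^*+5\alpha'\mu F$, so $F\le12F^*$. Applying (3) again,
$$\hat f_i(P_i\cap O)\le\Big(\sqrt{f_i^*(P_i\cap O)}+\sqrt{12\alpha'\mu F^*}\Big)^2.$$
Hence $\hat f_i(\hat P_i)+\hat f_i(P_i\cap O)\le(1+O(\sqrt{\alpha'\mu}))F^*$. Assigning each point to its best model $\hat f_i$ costs no more than the sum of these quantities. Take $\alpha'$ to be a small constant times $\alpha^2/\mu$. ∎

## Appendix C. Lower Bounds

*Proof of Theorem 4.1.* Let $q$ attain $c^*$. For each $i$, fix a representation $q=\sum_jt^{(i)}_jq^{(i)}_j$ with $t_i^{(i)}=L_i(q)$.

The instance has $2k$ groups, and group $h$ consists of $n/(2k)$ copies of the basis vector $e_h$. The loss $x\mapsto x_h^2$ counts the points of group $h$. Each group independently draws a hidden index $i$ uniformly from $[k]$. Its points draw their reference labels independently from $t^{(i)}$, and a point with label $j$ has output law $q^{(i)}_j$.

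Whatever the hidden indices are, the predictor's outputs are independent samples from $q$. The procedure's output is therefore independent of the hidden indices.

Put $\Delta=1-Cc^*>0$ and $\gamma=\Delta/(4k)$. An output with at most $\gamma n$ outliers labels at least a $Cc^*+\Delta/2$ fraction of each group. So each group has a label $i$ that is given to at least a $C\,L_i(q)+\Delta/(2k)$ fraction of it.

If this label is the group's hidden index, the true fraction is $L_i(q)+o(1)$ with probability $1-o(1)$, and cleaning fails. The success probability is therefore at most $(1-1/k)^{2k}+o(1)<1/2$. Averaging gives a fixed instance on which the procedure fails. ∎

*Proof of Theorem 4.2.* The implication (1)⇒(3) is Theorem 2.1.

For (1)⇒(2) we use sensitivity sampling. Let $s(x)$ be the sensitivities under $w$, with sum $S_w\le S$. Draw $m=N(\alpha/(2S))$ points with probabilities $s(x)/S_w$, and give each draw weight $S_ww(x)/(m\,s(x))$. If $m>n$, keep $w$ instead. The functions $w(x)f(x)/(s(x)f(w))$ lie in $\mathcal G(w/s)$ and have mean $1/S_w$. By symmetrization, the expected largest relative error is at most $2S_w\cdot\alpha/(2S)\le\alpha$.

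It remains to bound $S$ and $N$ under either (2) or (3).

*Bounding $S$.* Fix $w$. For each $x$ with $s(x)>0$, choose a loss $f_x$, rescaled so that $f_x(w)=1$ and $w(x)f_x(x)\ge s(x)/2$. Keep each such $x$ independently with probability $s(x)/20$, and give it weight $w(x)/s(x)$.

Under $f_x$, a kept point $x$ has weighted loss at least $1/2$. The other kept points have expected total loss at most $1/20$, and hence total loss at most $1/10$ with probability at least $1/2$. So there is a weighted set $H$ with $|H|\ge S_w/40$ such that, with the weights included,
$$f_x(H\setminus\{x\})\le f_x(x)/5\quad\text{and}\quad f_x(x)>0\qquad\text{for all }x\in H.$$

Assume (2). A $\frac12$-coreset of $H$ multiplies each weight by at most $1.5\cdot1.2=1.8$. If it omitted $x$, its value under $f_x$ would be at most $0.36f_x(x)<f_x(H)/2$. So it contains all of $H$, and $|H|$ is small.

Assume (3), and draw the reference labels on $H$ uniformly. A $2$-cleaning cannot mislabel any point $x$, as the loss $f_x$ shows. Given the predictor's outputs, the reference labels are independent, and each guess is right with probability at most $3/4$. With at most $A$ outliers, the success probability is thus at most $(3/4)^{|H|-A}$. Hence $|H|\le A+1$.

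*Bounding $N$.* Fix $m\le n$ points with weights $b$. Define the seminorm $\|u\|=\sup_{g\in\mathcal G(b)}|\sum_xu(x)g(x)|$, and suppose that $\mathbb E\|\varepsilon\|>\alpha m$. We show that $m$ is small. Let $P_1$ be a uniformly random subset of the points, and let $P_2$ be its complement.

Assume (2). For any fixed $u$, symmetry and the triangle inequality give $\mathbb E\|u-\mathbf 1_{P_1}\|\ge\frac12\mathbb E\|\varepsilon\|>\alpha m/2$. By McDiarmid's inequality,
$$\Pr\big[\|u-\mathbf 1_{P_1}\|\le\alpha m/4\big]\le e^{-\alpha^2m/8}.$$
Every $P_1$ has an $(\alpha/8)$-coreset of some small size $s$. Its multipliers $u$ satisfy $\|u-\mathbf 1_{P_1}\|\le\alpha m/8$ and $u(x)\|e_x\|\le2m$. Round each $u(x)\|e_x\|$ down to an integer, setting $u(x)=0$ if $\|e_x\|=0$. This moves $u$ by at most $s$ and leaves at most $(3m^2)^s$ possible vectors.

So either $s>\alpha m/8$ or $(3m^2)^se^{-\alpha^2m/8}\ge1$. In both cases $m\le8s\ln(3n^2)/\alpha^2$, which is small.

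Assume (3), with accuracy $\alpha/16$ and at most $A$ outliers. Applying the cleaning inequality to both clusters gives $\|\mathbf 1_{\hat P_1}-\mathbf 1_{P_1}\|\le\alpha m/16+A$. Draw a second reference $P_1'$ independently from the conditional law of $P_1$ given the predictor's outputs. With probability at least $1/3$, the same output succeeds for both references. In that case
$$\|\mathbf 1_{P_1}-\mathbf 1_{P_1'}\|\le\alpha m/8+2A.$$
The entries of this difference are independent and symmetric, and each is nonzero with probability $3/8$. By Jensen's inequality, its expected seminorm exceeds $3\alpha m/8$. By McDiarmid's inequality, the seminorm is at least $3\alpha m/8-2\sqrt m$, except with probability $e^{-2}<1/3$. Hence $\alpha m/4\le2A+2\sqrt m$, and $m$ is small. ∎

## References

- [CEM+15] M. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. STOC 2015.
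- [CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.
- [CSMD26] K. Cheng, S. Song, G. Mo, H. Ding. Sample-and-search: an effective algorithm for learning-augmented $k$-median clustering in high dimensions. arXiv:2603.10721.
- [DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
- [EFSWZ22] J. Ergun, Z. Feng, S. Silwal, D. Woodruff, S. Zhou. Learning-augmented $k$-means clustering. ICLR 2022.
- [FL11] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC 2011.
- [FS25] C. Fan, K. Shin. Learning augmented graph $k$-clustering. COLT 2025.
- [FSS13] D. Feldman, M. Schmidt, C. Sohler. Turning big data into tiny data. SODA 2013.
- [GKR+22] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS 2022.
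- [GLNS22] B. Gamlath, S. Lattanzi, A. Norouzi-Fard, O. Svensson. Approximate cluster recovery from noisy labels. COLT 2022.
- [HFH+25] J. Huang, Q. Feng, Z. Huang, Z. Zhang, J. Xu, J. Wang. New algorithms for the learning-augmented $k$-means problem. ICLR 2025.
- [HKRR18] U. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.
- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- [KLR+25] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, S. Zhou. On approximability of $\ell_2^2$ min-sum clustering. SoCG 2025.
- [LS10] M. Langberg, L. Schulman. Universal $\varepsilon$-approximators for integrals. SODA 2010.
- [MT82] N. Megiddo, A. Tamir. On the complexity of locating linear facilities in the plane. Operations Research Letters, 1982.
- [NCN23] T. Nguyen, A. Chaturvedi, H. L. Nguyen. Improved learning-augmented algorithms for $k$-means and $k$-medians clustering. ICLR 2023.
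- [NDRT13] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NeurIPS 2013.
- [TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
- [YCS14] X. Yi, C. Caramanis, S. Sanghavi. Alternating minimization for mixed linear regression. ICML 2014.
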